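\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\norm#1{\|#1\|}
\def\ip#1#2{\langle #1,\,#2\rangle}
\def\cut{\operatorname{cut}}
\def\cV{\mathcal{V}}
\def\cA{\mathcal{A}}
\def\eps{\varepsilon}

\begin{document}

\title{Weighted Convex Clustering: Exact Fusion Condition,\\ Optimal Cut Bounds and Recovery on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex clustering is usually run with sparse or rapidly decaying weights. The recovery theorem of \citet{STY}, however, needs a sufficiently large weight between every two points of a cluster. In this paper, we replace its hypothesis and its lower bound on the tuning parameter by one condition, valid for all weights and all $p$-norms, which is necessary and sufficient for the recovery of all well separated translates of the clusters. We then evaluate this condition through the cuts of the weight graph. For the Euclidean norm, cuts measure the influence of the other clusters exactly, and they determine the fusion threshold of an isolated cluster of $N$ points within a factor $\sqrt{2\ln N}$ in every dimension. This follows from a max-flow min-cut inequality for vector demands with factor $(2\ln N)^{\max\{1/p,\,1-1/p\}}$, whose order we prove optimal for every $1<p\le\infty$. As an application, we show that nearest-neighbor and kernel weights perfectly recover nonconvex and arbitrarily close clusters from random samples, and we find the order of the smallest successful tuning parameter. In the setting of \citet{DMlocal}, the mean-square error bound improves from about $n^{-1/(4d)}$ to $O(1/n)$.
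\end{abstract}

\section{Introduction}

Convex clustering \citep{Pelckmans,Lindsten,Hocking} groups observations $a_1,\dots,a_n\in\R^d$ by solving
\begin{equation}\label{model}
\min_{X\in\R^{d\times n}}\ \Phi(X):=\frac12\sum_{i=1}^n\norm{x_i-a_i}^2+\gamma\sum_{i<j}w_{ij}\norm{x_i-x_j}_p .
\end{equation}
Here $\gamma>0$, $w_{ij}=w_{ji}\ge0$, $1\le p\le\infty$, and $\norm{\cdot}$ is the Euclidean norm. The minimizer $X^*$ is unique, and two observations share a cluster when their columns in $X^*$ agree. The weights are commonly given by a Gaussian kernel on a nearest-neighbor graph \citep{ChiLange}.

For unit weights, recovery guarantees were obtained by \citet{Zhu} and \citet{Panahi}. The clusters of that model were characterized by \citet{Chiquet} and \citet{JVZ}, and \citet{DMballs} showed that it cannot separate two nearby balls. For general weights, \citet{STY} proved perfect recovery on an explicit interval $[\gamma_{\min},\gamma_{\max})$, and \citet{YG} extended their argument to other loss functions. Both results require each cluster to be a clique of the weight graph, so they do not apply to large clusters with sparse nearest-neighbor weights.

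Later work has approached local weights in several ways. \citet{DMlocal} proved approximate recovery, in the mean-square sense, for samples from suitably star-shaped domains. \citet{JTV} obtained perfect recovery of nonconvex clusters after re-embedding the data. \citet{RosenXu} gave finite-sample error bounds for connected weight graphs. For a nonconvex angle-based variant of (\ref{model}), \citet{KM} gave a sufficient condition for perfect recovery that compares the connectivity of each cluster with its outgoing weight. It is natural to ask which condition is actually needed in (\ref{model}), and how accurately it can be read off from the weight graph. Our contributions answer these two questions.

\begin{itemize}
\item[1.] We find the best possible replacement for $\gamma_{\min}$ among thresholds that do not depend on the positions of the cluster centroids (Theorem~\ref{thm:exact}). The theorem of \citet{STY} is a special case.

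\item[2.] We bound this threshold on both sides using two cut ratios. The ratio $\kappa_\alpha$ measures the spread of cluster $\alpha$, and $\theta_\alpha$ measures how unevenly the other clusters pull on it. For $p=2$ and clusters of sizes $n_\alpha$, if every $\theta_\alpha<1$, then recovery holds for
\[
\max_\alpha\frac{\sqrt{\min\{d,\,2\ln n_\alpha\}}\;\kappa_\alpha}{1-\theta_\alpha}\le\gamma<\gamma_{\max}
\qquad\text{and fails for}\qquad
\gamma<\max_\alpha\frac{\kappa_\alpha}{1+\theta_\alpha}
\]
(Theorem~\ref{thm:cut}). The constant $1$ in the hypothesis is optimal, and so is the order $\sqrt{\ln n_\alpha}$. We determine the optimal power of the logarithm for every $p$ (Theorems~\ref{thm:flow} and~\ref{thm:lower}).

\item[3.] For samples from separated connected sets of dimension $m$, we prove perfect recovery with local weights (Theorem~\ref{thm:random}). With $k\ge C\ln n$ nearest neighbors, it begins at $\gamma\asymp n^{1/m}k^{-1-1/m}$.
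\end{itemize}

Section~\ref{sec:related} discusses the work on flows that we build on, and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:exact}, \ref{sec:cuts} and~\ref{sec:random} prove the three contributions in turn. Section~\ref{sec:conclusion} concludes.

\section{Related Work Based on Flows and Cuts}\label{sec:related}

The optimality conditions of (\ref{model}) ask for a vector-valued flow inside each cluster, with edge capacities measured in the dual norm. For unit weights, this is the criterion of \citet{Chiquet} and \citet{JVZ}. Flows also underlie the error bounds of \citet{Jung} for the network lasso. Our condition $\theta_\alpha<1$ plays the role of the irrepresentable condition in scalar total variation denoising \citep{OvdG}.

For scalar flows, cuts decide feasibility exactly. For multicommodity flows, which correspond to $p=\infty$, they do so within a factor $O(\log N)$ on $N$ vertices, and expanders show that this order is attained \citep{LR,LLR,AR}. The tree decompositions of \citet{Racke} give the factor $O(\log N)$ for every norm. We are not aware of an earlier dimension-free bound of smaller order for any $1<p<\infty$.

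Our proof adapts the heat kernel entropy argument by which \citet{GGNS} obtained the optimal localization bound for electrical flows. That bound has since been applied to oblivious routing (arXiv:2612.36280). We apply the entropy estimate to only one side of a duality pairing, and control the other side by orthogonality and interpolation. This is what lowers the power of the logarithm.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $1/p+1/q=1$, and fix a partition $\cV=\{I_1,\dots,I_K\}$ of $\{1,\dots,n\}$.

\begin{definition}
Model (\ref{model}) \emph{perfectly recovers} $\cV$ if $x_i^*=x_j^*$ holds exactly when $i$ and $j$ lie in the same $I_\alpha$. It recovers a \emph{non-trivial coarsening} of $\cV$ if $X^*$ is constant on each $I_\alpha$ but is not constant.
\end{definition}

As in \citet{STY}, let $n_\alpha=|I_\alpha|$, let $a^{(\alpha)}$ be the mean of the observations in $I_\alpha$, and put
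\[
w_i^{(\beta)}=\sum_{j\in I_\beta}w_{ij},\qquad
w^{(\alpha,\beta)}=\sum_{i\in I_\alpha}w_i^{(\beta)},\qquad
s_\alpha=\frac1{n_\alpha}\sum_{\beta\ne\alpha}w^{(\alpha,\beta)}.
\]
With $\bar a$ the mean of all observations, define
\[
\gamma_{\max}=\min_{\alpha<\beta}\frac{\norm{a^{(\alpha)}-a^{(\beta)}}_q}{s_\alpha+s_\beta},
\qquad
\gamma_{\rm c}=\max_\alpha\frac{\norm{\bar a-a^{(\alpha)}}_q}{s_\alpha}.
\]
Our conventions are $0/0=0$, $t/0=\infty$ for $t>0$, $\max\emptyset=0$ and $\min\emptyset=\infty$. Let $(\bar x^{(\alpha)})$ minimize the centroid objective
\[
\bar\Phi(\xi)=\frac12\sum_\alpha n_\alpha\norm{\xi^{(\alpha)}-a^{(\alpha)}}^2+\gamma\sum_{\alpha<\beta}w^{(\alpha,\beta)}\norm{\xi^{(\alpha)}-\xi^{(\beta)}}_p .
\]
Subgradients of the $p$-norm have $q$-norm at most one, so the optimality condition for $\bar\Phi$ gives
\begin{equation}\label{shift}
\norm{\bar x^{(\alpha)}-a^{(\alpha)}}_q\le\gamma s_\alpha .
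\end{equation}

For $i\in I_\alpha$ and $\beta\ne\alpha$, we center the data and the couplings:
\[
b_i=a_i-a^{(\alpha)},\qquad u_i^{(\beta)}=w_i^{(\beta)}-w^{(\alpha,\beta)}/n_\alpha .
\]
Both sum to zero over $I_\alpha$. For $Y=(y_i)_{i\in I_\alpha}$ with $y_i\in\R^d$, let $r_\beta(Y)=\sum_{i\in I_\alpha}u_i^{(\beta)}y_i$ and
\[
\ip{B_\alpha}{Y}=\sum_{i\in I_\alpha}\ip{b_i}{y_i},\qquad
T_\alpha(Y)=\sum_{\substack{i,j\in I_\alpha\\ i<j}}w_{ij}\norm{y_i-y_j}_p,\qquad
R_\alpha(Y)=\sum_{\beta\ne\alpha}\norm{r_\beta(Y)}_p .
\]
These quantities do not change when the same vector is added to every $y_i$.

Let $G_\alpha$ be the graph of positive weights on $I_\alpha$. In a weighted graph with vertex set $I$, and for $S\subset I$, we write $\cut(S)=\sum_{i\in S,\,j\in I\setminus S}w_{ij}$. For any family $(v_i)$ we write $v(S)=\sum_{i\in S}v_i$. We will use two standard facts. The first is the coarea inequality.

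\begin{lemma}\label{lem:coarea}
Let $(v_i)_{i\in I}$ be vectors in a normed space with $v(I)=0$ and $\norm{v(S)}\le\kappa\cut(S)$ for all $S\subset I$. Then $\norm{\sum_i f_iv_i}\le\kappa\sum_{i<j}w_{ij}|f_i-f_j|$ for every $f\in\R^I$.
\end{lemma}
\begin{proof}
We may assume $\min f=0$. With $S_t=\{i:f_i>t\}$, we have $\sum_if_iv_i=\int_0^\infty v(S_t)\,dt$ and $\int_0^\infty\cut(S_t)\,dt=\sum_{i<j}w_{ij}|f_i-f_j|$.
\end{proof}

The second combines the Riesz--Thorin theorem with its version for a change of measure.

\begin{lemma}[\citealp{SW}]\label{lem:interp}
Let $E$ be a finite set with positive weights $\omega^{(1)},\omega^{(2)}$. Let $\cA$ be a linear map from $\mathbb C^E$ to measurable functions on a finite measure space $(\Omega,\pi)$. Suppose that $|\cA\zeta|\le\max_e|\zeta_e|$ and $\int|\cA\zeta|^j\,d\pi\le\sum_e\omega^{(j)}_e|\zeta_e|^j$ for $j=1,2$ and all $\zeta$. Then
\[
\int|\cA\zeta|^p\,d\pi\le\sum_e\omega_e|\zeta_e|^p,\qquad
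\omega_e=\begin{cases}(\omega_e^{(1)})^{2-p}(\omega_e^{(2)})^{p-1},&1\le p\le2,\\ \omega_e^{(2)},&2\le p<\infty.\end{cases}
\]
\end{lemma}

\section{Theoretical Guarantee for Arbitrary Weights}\label{sec:exact}

We first recall the known guarantee, and then present the condition that replaces it.

\subsection{The Known Guarantee for Clusters That Are Cliques}

\begin{theorem}[\citealp{STY}]\label{thm:STY}
Suppose that the centroids are distinct, and that
\[
n_\alpha w_{ij}>\mu_{ij}^{(\alpha)}:=\sum_{\beta\ne\alpha}|w_i^{(\beta)}-w_j^{(\beta)}|
\qquad\text{for all $\alpha$ and all distinct $i,j\in I_\alpha$.}
\]
Let $\gamma_{\min}$ be the maximum of $\norm{a_i-a_j}_q/(n_\alpha w_{ij}-\mu^{(\alpha)}_{ij})$ over these $\alpha,i,j$. Then (\ref{model}) perfectly recovers $\cV$ for $\gamma_{\min}\le\gamma<\gamma_{\max}$, and recovers a non-trivial coarsening for $\gamma_{\min}\le\gamma<\gamma_{\rm c}$.
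\end{theorem}

The hypothesis on the weights and the number $\gamma_{\min}$ are unchanged if each cluster is translated separately while the weights are kept fixed. Only the upper bounds depend on where the clusters lie.

\subsection{The Exact Fusion Condition}

Consider the condition
\begin{equation}\label{C}
\ip{B_\alpha}{Y}+\gamma R_\alpha(Y)\le\gamma T_\alpha(Y)\qquad\text{for all $\alpha$ and all $Y$.}\tag{$C_\gamma$}
\end{equation}
Applied to $Y$ and $-Y$, it gives $R_\alpha\le T_\alpha$, so it remains true when $\gamma$ increases. Hence there is $\gamma^\star\in[0,\infty]$ such that (\ref{C}) holds exactly for $\gamma\ge\gamma^\star$.

\begin{theorem}\label{thm:exact}
Let $1\le p\le\infty$ and $\gamma>0$, and let the weights be arbitrary nonnegative numbers.
\begin{itemize}
\item[1.] If $\gamma\ge\gamma^\star$, then $x_i^*=\bar x^{(\alpha)}$ for all $\alpha$ and $i\in I_\alpha$. In particular, (\ref{model}) perfectly recovers $\cV$ for $\gamma^\star\le\gamma<\gamma_{\max}$, and recovers a non-trivial coarsening for $\gamma^\star\le\gamma<\gamma_{\rm c}$.
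\item[2.] If $\gamma<\gamma^\star$, then there are translates of the clusters, with centroids arbitrarily far from one another, for which (\ref{model}) with the same weights does not perfectly recover $\cV$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Given $X$, write $x_i=\xi^{(\alpha)}+y_i$ for $i\in I_\alpha$, where $Y_\alpha=(y_i)_{i\in I_\alpha}$ sums to zero. Then $\sum_{i\in I_\alpha}w_i^{(\beta)}y_i=r_\beta(Y_\alpha)$. For $\alpha\ne\beta$, the triangle inequality gives
\begin{align*}
\sum_{i\in I_\alpha,\,j\in I_\beta}w_{ij}\norm{x_i-x_j}_p
&\ge\big\|w^{(\alpha,\beta)}(\xi^{(\alpha)}-\xi^{(\beta)})+r_\beta(Y_\alpha)-r_\alpha(Y_\beta)\big\|_p\\
&\ge w^{(\alpha,\beta)}\norm{\xi^{(\alpha)}-\xi^{(\beta)}}_p-\norm{r_\beta(Y_\alpha)}_p-\norm{r_\alpha(Y_\beta)}_p .
\end{align*}
Expanding the squares in $\Phi$, we obtain
\[
\Phi(X)\ge\bar\Phi(\xi)+\frac12\sum_i\big(\norm{b_i}^2+\norm{y_i}^2\big)
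+\sum_\alpha\big[\gamma T_\alpha(Y_\alpha)-\gamma R_\alpha(Y_\alpha)-\ip{B_\alpha}{Y_\alpha}\big],
\]
with equality when all $y_i$ vanish. The brackets are nonnegative by (\ref{C}). So $\Phi$ is minimized at $y_i=0$ and $\xi=\bar x$.

The rest follows from (\ref{shift}), as in \citet{STY}. If $\bar x^{(\alpha)}=\bar x^{(\beta)}$ for some $\alpha\ne\beta$, then $\gamma\ge\gamma_{\max}$. If all the $\bar x^{(\alpha)}$ coincide, then they equal $\bar a$, and $\gamma\ge\gamma_{\rm c}$.

\smallskip
(2a) We first derive a necessary condition. Suppose that $\cV$ is perfectly recovered, so that $x_i^*=\bar x^{(\beta)}$ on each $I_\beta$. Fix $\alpha$, and suppose that for each $\beta\ne\alpha$ the $p$-norm is differentiable at $\bar x^{(\alpha)}-\bar x^{(\beta)}$, with gradient $z_\beta$. Take $Y$ with zero sum on $I_\alpha$ and extend it by zero. The right derivative of $\Phi$ at $X^*$ in this direction is nonnegative, which reads
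\begin{equation}\label{nec}
\ip{B_\alpha}{Y}-\gamma\sum_{\beta\ne\alpha}\ip{z_\beta}{r_\beta(Y)}\le\gamma T_\alpha(Y).
\end{equation}
By invariance under adding a constant, (\ref{nec}) holds for all $Y$.

\smallskip
(2b) Now choose $\alpha$ and $Y$ with $\delta:=\ip{B_\alpha}{Y}+\gamma R_\alpha(Y)-\gamma T_\alpha(Y)>0$, and write $r_\beta=r_\beta(Y)$. Let $\mathcal O$ be the set of vectors whose coordinates are nonzero and have distinct absolute values. It is open, dense and invariant under nonzero scaling, and every $p$-norm is differentiable on it. Put $v_\alpha=0$, and choose distinct $v_\beta\in\mathcal O$ for $\beta\ne\alpha$ such that
\[
2\gamma\sum_{\beta\ne\alpha}\norm{v_\beta-r_\beta}_p<\delta .
\]
Translate the clusters so that $a^{(\beta)}=tv_\beta$ for all $\beta$. This leaves $B_\alpha$, $T_\alpha$ and $r_\beta$ unchanged. By (\ref{shift}), $v_\beta^t:=(\bar x^{(\beta)}-\bar x^{(\alpha)})/t$ tends to $v_\beta$ as $t\to\infty$. For large $t$, the gradient $z_\beta$ therefore exists, and $\ip{z_\beta}{v_\beta^t}=-\norm{v_\beta^t}_p$. Since $\norm{z_\beta}_q\le1$,
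\[
-\ip{z_\beta}{r_\beta}\ge\norm{r_\beta}_p-2\norm{r_\beta-v_\beta^t}_p .
\]
Thus (\ref{nec}) fails for all large $t$, and $\cV$ is not perfectly recovered.
\end{proof}

Intuitively, $Y$ is an attempt to break up a cluster. It gains $\ip{B_\alpha}{Y}$ by moving points toward their observations, and up to $\gamma R_\alpha(Y)$ by moving them toward other clusters. It costs $\gamma T_\alpha(Y)$. Part~2 shows that a suitable placement of the other clusters realizes both gains at once, up to an arbitrarily small error. For unit weights $R_\alpha=0$, and (\ref{C}) is the dual form of the criterion in \citet{Chiquet} and \citet{JVZ}.

\begin{corollary}\label{cor:STY}
Under the hypotheses of Theorem~\ref{thm:STY}, we have $\gamma^\star\le\gamma_{\min}$. Hence Theorem~\ref{thm:exact} contains Theorem~\ref{thm:STY}.
\end{corollary}
\begin{proof}
With sums over the pairs $i<j$ in $I_\alpha$,
\[
\ip{B_\alpha}{Y}=\frac1{n_\alpha}\sum\ip{a_i-a_j}{y_i-y_j},\qquad
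r_\beta(Y)=\frac1{n_\alpha}\sum(w_i^{(\beta)}-w_j^{(\beta)})(y_i-y_j).
\]
So the left side of (\ref{C}) is at most $n_\alpha^{-1}\sum(\norm{a_i-a_j}_q+\gamma\mu^{(\alpha)}_{ij})\norm{y_i-y_j}_p$. For $\gamma\ge\gamma_{\min}$, this is at most $\gamma T_\alpha(Y)$ term by term.
\end{proof}

\section{Evaluating the Fusion Condition by Cuts}\label{sec:cuts}

Condition (\ref{C}) tests all configurations $Y$. In this section we determine how much is lost by testing only those that split a cluster in two.

\subsection{A Max-Flow Min-Cut Inequality for Vector Demands}

Consider a connected weighted graph on a set $I$ of $N\ge2$ vertices, and vectors $B=(b_i)_{i\in I}$ in $\R^d$ with zero sum. Let $T(Y)=\sum_{i<j}w_{ij}\norm{y_i-y_j}_p$, and define
\[
F=\max_{Y\ \text{nonconstant}}\frac{\ip BY}{T(Y)},\qquad
\kappa=\max_{\emptyset\ne S\subsetneq I}\frac{\norm{b(S)}_q}{\cut(S)} .
\]
By Theorem~\ref{thm:exact} with $K=1$, these points fuse into one cluster exactly when $\gamma\ge F$. By duality, $F$ is also the least $\gamma$ for which there is a flow $f_{ij}=-f_{ji}$ with $\sum_jf_{ij}=b_i$ and $\norm{f_{ij}}_q\le\gamma w_{ij}$.

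\begin{theorem}\label{thm:flow}
For $1\le p\le\infty$, we have $\kappa\le F\le\rho_p(N,d)\,\kappa$, where
\[
\rho_p(N,d):=\min\big\{d^{1/q},\ (2\ln N)^{\max\{1/p,\,1/q\}}\big\}.
\]
\end{theorem}

\begin{proof}
Configurations equal to a fixed vector on $S$ and to zero elsewhere give $F\ge\kappa$. Lemma~\ref{lem:coarea}, applied to each coordinate, gives
\[
\ip BY\le\kappa\sum_{i<j}w_{ij}\norm{y_i-y_j}_1\le d^{1/q}\kappa\,T(Y).
\]
It remains to prove the dimension-free bound. Put $D=2\ln N$ and fix $Y$.

\smallskip
(a) \emph{A heat kernel adapted to $Y$.} Orient the edges, and write $\nabla_ef=f(i)-f(j)$ for $e=(i,j)$. Choose any lengths $\ell_e>\norm{\nabla_eY}_p$, and set
\[
W=\sum_ew_e\ell_e,\qquad M_i=\sum_{e\ni i}w_e\ell_e,\qquad\text{so that}\quad\sum_iM_i=2W .
\]
It suffices to show $\ip BY\le D^{\max\{1/p,1/q\}}\kappa W$, because $W$ can be taken arbitrarily close to $T(Y)$.

Choose a basis $\varphi_0,\dots,\varphi_{N-1}$ of $\R^I$ with
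\begin{equation}\label{eig}
\sum_iM_i\varphi_r(i)\varphi_s(i)=\delta_{rs},\qquad
\sum_e\frac{w_e}{\ell_e}\nabla_e\varphi_r\,\nabla_e\varphi_s=\lambda_r\delta_{rs}.
\end{equation}
Here $\varphi_0$ is constant, $\lambda_0=0$, and $\lambda_r>0$ for $r\ge1$ by connectivity. For $t\ge0$ and $v\in I$, define
\[
E_r(t,v)=e^{-\lambda_rt}\varphi_r(v),\qquad H_{t,v}(i)=\sum_{r\ge0}E_r(t,v)\varphi_r(i).
\]
Then $M_iH_{t,v}(i)$ is the transition probability from $v$ to $i$ of the random walk that leaves each vertex $j$ along $e\ni j$ at rate $w_e/(\ell_eM_j)$. Consequently $H_{t,v}>0$ for $t>0$, and
\[
\sum_iM_iH_{t,v}(i)=1,\qquad H_{0,v}=\mathbf 1_{\{v\}}/M_v,\qquad\lim_{t\to\infty}H_{t,v}=1/(2W).
\]
Give $\Omega=(0,\infty)\times I$ the measure $\nu$ that equals $2M_v\,dt$ on $(0,\infty)\times\{v\}$. By (\ref{eig}),
\begin{equation}\label{orth}
\int E_rE_s\,d\nu=\delta_{rs}/\lambda_r\qquad(r,s\ge1).
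\end{equation}
Finally, let $g(t,v)=\sum_ew_e|\nabla_eH_{t,v}|$ and $d\pi=g^2d\nu$. Since $H_{0,v}$ is nonconstant, $\varphi_r(v)\ne0$ for some $r\ge1$. Hence $g>0$ on $\Omega$.

\smallskip
(b) \emph{The total mass of $\pi$.} This is the step adapted from \citet{GGNS}. Fix $v$, write $H=H_{t,v}$, and let $\mathcal E(t)=\sum_iM_iH(i)\ln H(i)$. The heat equation gives
\[
-\mathcal E'(t)=\sum_e\frac{w_e}{\ell_e}\,\nabla_eH\,\nabla_e\ln H .
\]
The logarithmic mean is at most the arithmetic mean, that is, $(x-y)^2\le\frac{x+y}2(x-y)(\ln x-\ln y)$ for $x,y>0$. By the Cauchy--Schwarz inequality,
\[
g^2\le-\mathcal E'(t)\sum_{e=(i,j)}w_e\ell_e\frac{H(i)+H(j)}2=-\frac12\,\mathcal E'(t).
\]
Now $\mathcal E(0)-\mathcal E(\infty)=\ln(2W/M_v)$, and the probability vector $(M_v/2W)_v$ has entropy at most $\ln N$. Therefore
\begin{equation}\label{mass}
\pi(\Omega)\le\sum_vM_v\ln\frac{2W}{M_v}\le DW .
\end{equation}

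\smallskip
(c) \emph{Three bounds for one operator.} For a complex function $\zeta$ on the edges, let
\[
(\cA\zeta)(t,v)=\frac1{g(t,v)}\sum_ew_e\zeta_e\nabla_eH_{t,v}.
\]
Clearly $|\cA\zeta|\le\max_e|\zeta_e|$. By (\ref{eig}), the functions $e\mapsto\nabla_e\varphi_r/(\ell_e\sqrt{\lambda_r})$, $r\ge1$, are orthonormal for the weights $w_e\ell_e$. So (\ref{orth}) and Bessel's inequality give
\[
\int|\cA\zeta|^2d\pi=\sum_{r\ge1}\frac1{\lambda_r}\Big|\sum_ew_e\zeta_e\nabla_e\varphi_r\Big|^2\le\sum_ew_e\ell_e|\zeta_e|^2 .
\]
Next, let $\sigma_e=\int g\,|\nabla_eH_{t,v}|\,d\nu$. This is positive, as one sees by taking $v\in e$ and $t$ small. We have
\[
\int|\cA\zeta|\,d\pi\le\sum_ew_e\sigma_e|\zeta_e|,\qquad\sum_ew_e\sigma_e=\pi(\Omega)\le DW .
\]
For $p<\infty$, Lemma~\ref{lem:interp} now gives $\int|\cA\zeta|^pd\pi\le\sum_e\omega_e|\zeta_e|^p$. If $p\ge2$, then $\sum_e\omega_e=W$. If $p\le2$, then H\"older's inequality gives
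\[
\sum_e\omega_e=\sum_e(w_e\sigma_e)^{2-p}(w_e\ell_e)^{p-1}\le D^{2-p}W .
\]

\smallskip
(d) \emph{The pairing.} Take $\zeta_e=\nabla_eY/\ell_e\in\R^d$, so that $\norm{\zeta_e}_p\le1$, and apply $\cA$ to each coordinate. Write $y_i=\sum_r\varphi_r(i)\hat y_r$. By (\ref{eig}) and $b(I)=0$,
\[
g\,\cA\zeta=\sum_{r\ge1}\lambda_rE_r\,\hat y_r,\qquad
\tilde b(t,v):=\sum_iH_{t,v}(i)\,b_i=\sum_{r\ge1}E_r(t,v)\sum_i\varphi_r(i)\,b_i .
\]
Hence $\ip BY=\int\ip{\tilde b}{g\,\cA\zeta}\,d\nu$ by (\ref{orth}). Lemma~\ref{lem:coarea} gives $\norm{\tilde b}_q\le\kappa g$, and so
\[
\ip BY\le\kappa\int\norm{\cA\zeta}_p\,d\pi .
\]
For $p=\infty$, the right side is at most $\kappa DW$ by (\ref{mass}). For $p<\infty$, summing the bound of (c) over the coordinates gives $\int\norm{\cA\zeta}_p^p\,d\pi\le\sum_e\omega_e$. By H\"older's inequality,
\[
\ip BY\le\kappa\,(DW)^{1/q}\Big(\sum_e\omega_e\Big)^{1/p}\le
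\begin{cases}D^{1/p}\kappa W,&p\le2,\\ D^{1/q}\kappa W,&p\ge2.\end{cases}
\]
This completes the proof.
\end{proof}

\subsection{Theoretical Recovery Guarantee in Terms of Cuts}

Assume that each $G_\alpha$ is connected. For $S\subset I_\alpha$, compute $\cut(S)$ inside $G_\alpha$, and let
\[
\mu(S)=\sum_{\beta\ne\alpha}|u^{(\beta)}(S)|
=\sum_{\beta\ne\alpha}\Big|\sum_{i\in S}w_i^{(\beta)}-\frac{|S|}{n_\alpha}w^{(\alpha,\beta)}\Big| .
\]
This measures how far the coupling of $S$ to the other clusters is from its proportional share. Define
\[
\kappa_\alpha=\max_{\emptyset\ne S\subsetneq I_\alpha}\frac{\norm{b(S)}_q}{\cut(S)},\qquad
\theta_\alpha=\max_{\emptyset\ne S\subsetneq I_\alpha}\frac{\mu(S)}{\cut(S)},\qquad
\rho_\alpha=\rho_p(n_\alpha,d).
\]
Put $\tilde\theta_\alpha=\theta_\alpha$ if $p\le2$, and $\tilde\theta_\alpha=\rho_\alpha\theta_\alpha$ if $p>2$.

\begin{theorem}\label{thm:cut}
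We have $R_\alpha\le\tilde\theta_\alpha T_\alpha$, and for $p\le2$ no smaller constant is possible. Moreover:
\begin{itemize}
\item[1.] If every $\tilde\theta_\alpha<1$, then
\[
\max_\alpha\kappa_\alpha\le\gamma^\star\le\gamma_{\rm cut}:=\max_\alpha\frac{\rho_\alpha\kappa_\alpha}{1-\tilde\theta_\alpha}.
\]
In particular, (\ref{model}) perfectly recovers $\cV$ for $\gamma_{\rm cut}\le\gamma<\gamma_{\max}$.
\item[2.] If some $\theta_\alpha>1$, then $\gamma^\star=\infty$, however small the clusters are in diameter.
\item[3.] If $1<p<\infty$ and $\gamma<\max_\alpha\kappa_\alpha/(1+\theta_\alpha)$, then (\ref{model}) does not perfectly recover $\cV$, wherever the centroids lie.
\end{itemize}
\end{theorem}

\begin{proof}
Clusters with one point impose no condition, so let $n_\alpha\ge2$. For $p\le2$, there is a random vector $\xi$ with $\mathbb E|\ip\xi y|=\norm y_p$ for all $y$. For $p=1$, take $d$ times a uniformly chosen coordinate vector. For $1<p\le2$, take independent symmetric $p$-stable coordinates with first absolute moment one. Apply Lemma~\ref{lem:coarea} to the vectors $(u_i^{(\beta)})_{\beta\ne\alpha}$, with the $1$-norm, and to $f_i=\ip\xi{y_i}$. This gives
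\[
\sum_{\beta\ne\alpha}|\ip\xi{r_\beta(Y)}|\le\theta_\alpha\sum_{i<j\ \text{in}\ I_\alpha}w_{ij}|\ip\xi{y_i-y_j}| .
\]
Taking expectations yields $R_\alpha(Y)\le\theta_\alpha T_\alpha(Y)$.

For $p>2$, choose $z_\beta$ with $\norm{z_\beta}_q\le1$ and $\ip{z_\beta}{r_\beta(Y)}=\norm{r_\beta(Y)}_p$. The vectors $v_i=\sum_{\beta\ne\alpha}u_i^{(\beta)}z_\beta$ sum to zero and satisfy $\norm{v(S)}_q\le\mu(S)$. So Theorem~\ref{thm:flow} gives $R_\alpha(Y)=\sum_i\ip{v_i}{y_i}\le\rho_\alpha\theta_\alpha T_\alpha(Y)$.

Theorem~\ref{thm:flow} also gives $\ip{B_\alpha}Y\le\rho_\alpha\kappa_\alpha T_\alpha(Y)$. Together these bounds prove $\gamma^\star\le\gamma_{\rm cut}$.

For the remaining claims, fix $S\subset I_\alpha$, and choose $y$ with $\norm y_p=1$ and $\ip{b(S)}y=\norm{b(S)}_q$. Let $Y_S$ equal $y$ on $S$ and zero elsewhere. Then $T_\alpha(Y_S)=\cut(S)$ and $R_\alpha(Y_S)=\mu(S)$, so the constant $\theta_\alpha$ cannot be lowered. Furthermore, (\ref{C}) implies
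\[
\norm{b(S)}_q+\gamma\mu(S)\le\gamma\cut(S).
\]
This proves the lower bound in part~1, as well as part~2. Finally, if $1<p<\infty$, the norm is differentiable away from zero. Perfect recovery then implies (\ref{nec}), and hence
\begin{equation}\label{nec2}
\ip{B_\alpha}Y\le\gamma\big(T_\alpha(Y)+R_\alpha(Y)\big)\qquad\text{for all $Y$.}
\end{equation}
Taking $Y=Y_S$ proves part~3.
\end{proof}

\begin{remark}
(a) Since $n_\alpha\mu(S)\le\sum_{i\in S,\,j\in I_\alpha\setminus S}\mu_{ij}^{(\alpha)}$, the hypothesis of Theorem~\ref{thm:STY} implies $\theta_\alpha<1$. The latter allows most weights inside a cluster to vanish.

(b) The ratio $\gamma_{\min}/\gamma^\star$ is unbounded even for cliques. Take the isolated cluster $\{0,1,2\}\subset\R$ with $w_{12}=w_{23}=1$ and $w_{13}=\eta\in(0,1]$. Then $\gamma_{\min}=2/(3\eta)$, while $\gamma^\star=\gamma_{\rm cut}=1/(1+\eta)$. In other examples $\gamma_{\rm cut}$ can exceed $\gamma_{\min}$. Both are upper bounds for $\gamma^\star$, and one may use the smaller.
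\end{remark}

\subsection{Optimality of the Logarithmic Factor}

For $p=1$, Theorem~\ref{thm:flow} gives $F=\kappa$. For every other $p$, its dimension-free factor has the right order.

\begin{theorem}\label{thm:lower}
For each $1<p\le\infty$ there is $c_p>0$ with the following property. For infinitely many $N$, there are a connected graph on $N$ vertices with unit edge weights, a dimension $d$, and data $B\ne0$ such that $F\ge c_p(\ln N)^{\max\{1/p,\,1/q\}}\kappa$.
\end{theorem}

\begin{proof}
(a) \emph{The case $1<p\le2$.} Let $\tau=\lceil q\rceil$ and $k\ge\tau$. Take the hypercube $\{-1,1\}^k$, so $N=2^k$. Index the coordinates by the sets $A\subset\{1,\dots,k\}$ of size $\tau$, and let $b_i^A=\prod_{l\in A}i_l$. Each of the $kN/2$ edges changes the sign of $\binom{k-1}{\tau-1}$ coordinates. The choice $Y=B$ therefore gives
\[
F\ge\frac{N\binom k\tau}{kN\binom{k-1}{\tau-1}^{1/p}}=\frac1\tau\binom{k-1}{\tau-1}^{1/q}.
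\]
To bound $\kappa$, we may assume $|S|=2^{-h}N$ with real $h\in[1,k]$. We use two classical inequalities \citep{ODonnell}. The edge-isoperimetric inequality states that $\cut(S)\ge h|S|$. The hypercontractive inequality states that, for the uniform measure and $0<\delta\le1$,
\[
\sum_A\delta^{|A|}\hat f(A)^2\le\big(\mathbb E|f|^{1+\delta}\big)^{2/(1+\delta)}.
\]
For $f=\mathbf 1_S$ and $\delta=1/h$, the right side is at most $2^{-2h(1-\delta)}=4(|S|/N)^2$. Since $b^A(S)=N\hat f(A)$, we get $\norm{b(S)}_2^2\le4h^\tau|S|^2$. Also $\norm{b(S)}_\infty\le|S|$ and $q\ge2$, so $\norm{b(S)}_q^q\le4h^\tau|S|^q$. As $\tau\ge q$, it follows that $\kappa\le2k^{\tau/q-1}$. Hence $F/\kappa\ge c_pk^{1-1/q}=c_pk^{1/p}$.

\smallskip
(b) \emph{The case $2<p<\infty$.} The cut estimate here follows the idea of the Haar coefficient bounds of \citet{CDPX}. Take the $2^k\times2^k$ grid, so $N=4^k$. Index the coordinates by the dyadic squares $Q$ of side $\ell\in\{2,4,\dots,2^k\}$. Let $\psi_Q$ be $1$ on the left half of $Q$, $-1$ on the right half, and $0$ elsewhere. Put $b_i^Q=\psi_Q(i)/\ell$.

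For $i\in Q$, let $y_i^Q$ be $\psi_Q(i)$ times the distance in $\mathbb Z^2$ from $i$ to the complement of the half containing it. Put $y_i^Q=0$ outside $Q$. The distance is at least $\ell/8$ on at least a quarter of $Q$, so $\ip BY\ge kN/32$. There are at most $2N$ edges, and each changes at most $2k$ coordinates by at most $2$. Thus $T(Y)\le8Nk^{1/p}$ and $F\ge k^{1/q}/256$.

Fix $S$, let $h=\cut(S)$, and let $h_Q$ count the cut edges with both ends in $Q$. We claim that
\[
|b^Q(S)|\le\min\{\ell,\ h_Q^2/\ell\}\le h_Q .
\]
The bound $\ell$ is clear, and it proves the claim when $h_Q\ge\ell$. If $h_Q<\ell$, some row and some column of $Q$ contain no cut edge. All such rows and columns then lie on one side of the cut, so the other side has at most $h_Q^2$ points in $Q$. Since $\psi_Q$ sums to zero, the claim follows. The $h_Q$ sum to at most $h$ at each scale, so
\[
\norm{b(S)}_q^q\le h\sum_{\ell=2,4,\dots}\min\{\ell,\ h^2/\ell\}^{q-1}\le\frac{2h^q}{1-2^{1-q}} .
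\]
Thus $\kappa$ is bounded in terms of $p$ alone, and $F/\kappa\ge c_pk^{1/q}$.

\smallskip
(c) \emph{The case $p=\infty$.} This is the example of \citet{LR}. Take $3$-regular expanders, for which $\cut(S)\ge c\min\{|S|,N-|S|\}$ with a fixed $c>0$. Let $b_i=e_i-N^{-1}\mathbf 1\in\R^N$. Then $\norm{b(S)}_1=2|S|(N-|S|)/N$, so $\kappa\le2/c$. For $y_i=-(\operatorname{dist}(i,v))_{v\in I}$ we have $T(Y)=3N/2$. Since the degree is bounded, $\ip BY=N^{-1}\sum_{i,v}\operatorname{dist}(i,v)\ge c'N\ln N$.
\end{proof}

\section{Perfect Recovery from Random Samples}\label{sec:random}

We now apply Theorem~\ref{thm:cut}, with $p=2$, to weights computed from the data. Let $a_1,\dots,a_n$, $n\ge2$, be independent with law $P$ on $\R^d$, and fix $1\le m\le d$. A \emph{patch} is the image of a bi-Lipschitz map $\Psi:(0,1)^m\to\R^d$ such that $P(\Psi(E))$ lies within fixed positive multiples of the volume of $E$ for all Borel sets $E$. We assume the following.
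\begin{itemize}
\item[(A)] The law $P$ is carried by sets $U_1,\dots,U_K$ at mutual distances at least $\Delta>0$. Each $U_\alpha$ is a finite union of patches. The graph that joins two of its patches when their intersection has positive probability is connected.
\end{itemize}
For example, (A) holds for bounded connected Lipschitz domains with disjoint closures, if the density is bounded above and away from zero on them. To see this, cover the part of a domain near its boundary by finitely many strips under Lipschitz graphs, and the rest by cubes. It also holds for such densities on disjoint compact connected smooth $m$-dimensional submanifolds.

Let $I_\alpha=\{i:a_i\in U_\alpha\}$ and $o_\alpha=\mathbb E[a_1\mid a_1\in U_\alpha]$. We consider weights of bandwidth $\eps$, in the sense that
\begin{equation}\label{W}
\Lambda^{-1}\,\mathbf 1\{\norm{a_i-a_j}\le\eps\}\le w_{ij}\le\Lambda\,e^{-\norm{a_i-a_j}/\eps}\qquad(i\ne j)
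\end{equation}
for a constant $\Lambda$. Gaussian, exponential and indicator kernels are of this form.

\begin{theorem}\label{thm:random}
Assume (A). There are $c,C>0$, depending only on the data in (A) and on $\Lambda$, with the following property. If $C(\ln n/n)^{1/m}\le\eps\le c$, then with probability at least $1-Ce^{-cn\eps^m}$ the statements below hold for all weights satisfying (\ref{W}).
\begin{itemize}
\item[1.] If $\gamma\ge C/(n\eps^{m+1})$, then $X^*$ is constant on each $I_\alpha$, and $\norm{x_i^*-a^{(\alpha)}}\le\Lambda\gamma ne^{-\Delta/\eps}$ for $i\in I_\alpha$.
\item[2.] If the $o_\alpha$ are distinct and $C/(n\eps^{m+1})\le\gamma\le ce^{\Delta/\eps}/n$, then $\cV$ is perfectly recovered.
\item[3.] If $\gamma<c/(n\eps^{m+1})$, then $\cV$ is not perfectly recovered.
\end{itemize}
\end{theorem}

\begin{proof}
The constants $c,C$ may change from line to line.

\smallskip
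(a) \emph{The event.} Let $L$ be a common Lipschitz constant of the patch maps, and $J=\lceil2L\sqrt m/\eps\rceil$. Divide the unit cube into $J^m$ equal cubes, and call their images \emph{cells}. Points in equal or face-adjacent cells of a patch are within distance $\eps$. There are at most $C\eps^{-m}$ cells, each of probability comparable to $\eps^m$. By the Chernoff and Hoeffding inequalities and a union bound, the following hold with the stated probability:
\begin{itemize}
\item every cell contains between $cn\eps^m$ and $Cn\eps^m$ observations;
\item every intersection of two patches that has positive probability contains at least $cn$ observations;
\item $\sum_{i\in I_\alpha}\norm{b_i}^2\ge cn$ for all $\alpha$, and $\norm{a^{(\alpha)}-a^{(\beta)}}\ge c$ whenever $o_\alpha\ne o_\beta$.
\end{itemize}

(b) \emph{Cuts.} On this event, we claim that
\begin{equation}\label{iso}
\cut(S)\ge cn\eps^{m+1}\min\{|S|,\,n_\alpha-|S|\}\qquad\text{for all }S\subset I_\alpha .
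\end{equation}
Estimates of this type are known for random geometric graphs \citep{MP}. We give a short proof by canonical paths.

Let $f=\mathbf 1_S$ and fix a patch of $U_\alpha$. For two of its cells, let $\delta(Q,Q')$ be the average of $|f_i-f_j|$ over $a_i\in Q$ and $a_j\in Q'$. This quantity satisfies the triangle inequality. Join each ordered pair of distinct cells by the path that corrects the coordinates one at a time, in order. Each adjacent pair is used by at most $J^{m+1}$ paths. Hence
\[
\sum_{Q,Q'}\delta(Q,Q')\le J^{m+1}\sum_{Q,Q'\ \text{equal or adjacent}}\delta(Q,Q').
\]
The cell counts are comparable, so (\ref{W}) shows that the sum of $|f_i-f_j|$ over all pairs in the patch is at most $C\eps^{-m-1}\cut(S)$. The patch contains at least $cn$ observations. Therefore at most $M:=C\cut(S)/(n\eps^{m+1})$ of them lie on its minority side of the cut, with ties broken arbitrarily.

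If all patches have the same majority side, then $\min\{|S|,n_\alpha-|S|\}\le CM$. Otherwise, by (A), two patches with opposite majorities share at least $cn$ observations. Each of these is in the minority of one of the two patches, so $cn\le2M$. In both cases (\ref{iso}) follows.

\smallskip
(c) \emph{Parts 1 and 2.} We have $\norm{b_i}\le C$. Both $s_\alpha$ and $\sum_{\beta\ne\alpha}|u_i^{(\beta)}|$ are at most $\Lambda ne^{-\Delta/\eps}$. Since $\norm{b(S)}$ and $\mu(S)$ do not change when $S$ is replaced by $I_\alpha\setminus S$, (\ref{iso}) gives
\[
\kappa_\alpha\le\frac C{n\eps^{m+1}},\qquad\theta_\alpha\le C\eps^{-m-1}e^{-\Delta/\eps}\le\frac12
\]
for small $\eps$. As $\rho_\alpha\le\sqrt d$, Theorem~\ref{thm:cut} gives $\gamma^\star\le C/(n\eps^{m+1})$. Parts~1 and~2 now follow from Theorem~\ref{thm:exact} and (\ref{shift}).

\smallskip
(d) \emph{Part 3.} For $l\ge1$, a ball of radius $l\eps$ meets at most $Cl^m$ cells, so it contains at most $Cl^mn\eps^m$ observations. By (\ref{W}),
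\[
T_\alpha(B_\alpha)\le Cn\sum_{l\ge1}l^mn\eps^m\cdot l\eps\,e^{1-l}\le Cn^2\eps^{m+1}.
\]
If $\cV$ is perfectly recovered, then (\ref{nec2}) with $Y=B_\alpha$ gives $cn\le\frac32\gamma T_\alpha(B_\alpha)$. Hence $\gamma\ge c/(n\eps^{m+1})$.
\end{proof}

We specialize the theorem to the weights used by \citet{STY} and by \citet{DMlocal}.

\begin{corollary}\label{cor:random}
Assume (A). The following hold for suitable $c,C>0$.
\begin{itemize}
\item[(i)] Fix $\phi\ge0$. Let $w_{ij}=\exp(-\phi\norm{a_i-a_j}^2)$ if one of the two points is among the $k$ nearest neighbors of the other, and $w_{ij}=0$ otherwise. Suppose that the $o_\alpha$ are distinct and $C\ln n\le k\le cn$. With probability at least $1-Ce^{-ck}$, perfect recovery holds for every $\gamma\ge Cn^{1/m}k^{-1-1/m}$, and for no $\gamma<cn^{1/m}k^{-1-1/m}$.
\item[(ii)] Let $w_{ij}=e^{-\norm{a_i-a_j}/\eps}$ and $\gamma=\lambda/(n\eps^{m+1})$, where $\lambda\ge C$ and $C(\ln n/n)^{1/m}\le\eps\le c$. Then
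\[
\mathbb E\Big[\frac1n\sum_\alpha\sum_{i\in I_\alpha}\norm{x_i^*-o_\alpha}^2\Big]\le C\Big(\frac1n+\lambda^2\eps^{-2m-2}e^{-2\Delta/\eps}\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
(i) Use the cell counts at the scales $\eps=c_1(k/n)^{1/m}$ and $\eps'=C_1(k/n)^{1/m}$, with $c_1$ small and $C_1$ large. Around every observation, the ball of radius $\eps$ then contains at most $k$ observations, and the ball of radius $\eps'$ contains more than $k$. So all pairs within distance $\eps$ are joined, and no edge is longer than $\eps'$. Thus (\ref{W}) holds with $\Lambda$ independent of $n$ and $k$. For $k\le cn$ we also have $\eps'<\Delta$, so $\gamma_{\max}=\infty$. Apply parts~1 and~3 of Theorem~\ref{thm:random}.

(ii) On the event of Theorem~\ref{thm:random}, use part~1 together with $\mathbb E[n_\alpha\norm{a^{(\alpha)}-o_\alpha}^2]\le C$, where an empty cluster contributes zero. The complement has probability at most $C/n$ if the constant in the lower bound on $\eps$ is large enough. On the complement the mean-square error is at most $C$, because $\frac12\sum_i\norm{x_i^*-a_i}^2\le\Phi(0)\le Cn$.
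\end{proof}

For $m=d$, the model in (ii) is that of \citet[Theorem~1.2]{DMlocal}. They assume effectively star-shaped Lipschitz domains and a Lipschitz density bounded away from zero, which implies (A). For $d\ge2$, their bound is smallest near $\eps=n^{-3/(4d)}$, where it has order $n^{-1/(4d)}$ up to logarithms, and they leave its sharpness open. For the same $\eps$ and any fixed large $\lambda$, Corollary~\ref{cor:random} gives $O(1/n)$. If the $o_\alpha$ are distinct, Theorem~\ref{thm:random} also recovers the partition exactly. Neither star-shapedness nor continuity of the density is needed.

\section{Conclusion}\label{sec:conclusion}

We have identified the exact condition under which weighted convex clustering recovers all well separated translates of given clusters. We have also expressed it through cuts, with a loss of optimal order in the cluster size for every $p$-norm. The resulting guarantee applies to the sparse weights used in practice.

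Some questions remain. We have kept the upper bound $\gamma_{\max}$ of \citet{STY}. For $\gamma\ge\gamma^\star$, Theorem~\ref{thm:exact} reduces any improvement of it to the $K$-point centroid problem. The dimension grows with $N$ in the examples of Theorem~\ref{thm:lower}, and we do not know the optimal factor as a joint function of $N$ and $d$. Finally, the constants in Section~\ref{sec:random} are not explicit, and a fixed number of nearest neighbors is not covered.

\end{document}
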